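# Exact convex conditions for the mean-square stability and stabilization of stochastic linear impulsive systems with dwell-time constrained stopping times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clock-dependent quadratic conditions characterize the mean-square stability of linear impulsive systems with multiplicative noise when the impulses are periodic. Under ranged or minimum dwell-time they are only sufficient, and they were derived for deterministic impulse times. We let the impulse times be arbitrary stopping times subject to a constant, ranged or minimum dwell-time constraint with a positive lower bound. Mean-square stability is shown to be equivalent to the feasibility, at some order, of a hierarchy of clock-dependent linear matrix inequalities. The same hierarchy characterizes stabilizability with finite worst-case quadratic cost by arbitrary causal full-information controllers, and it returns a Lipschitz, generally nonlinear, state feedback. The unknown is the Legendre transform of a non-quadratic Lyapunov function. The degree needed in the state variable grows at most linearly with the worst-case cost, and this growth is optimal. Switched and sampled-data systems are covered as applications.

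## 1. Introduction

Dwell-time conditions are a standard tool for switched, impulsive and sampled-data systems [1], and their clock-dependent versions are well suited to control design [2,3]. Briat [4] extended them to impulsive systems whose flow and jumps both carry multiplicative noise. For deterministic impulse times, he obtained a necessary and sufficient condition for mean-square stability under constant dwell-time. He also obtained sufficient conditions under ranged and minimum dwell-time, together with conditions for linear state-feedback design.

Several works address the conservatism of such conditions. Homogeneous polynomial Lyapunov functions give exact dwell-time tests for deterministic switched systems [5], and nonconservative stochastic criteria based on moment equations appear in [6]. Matrix-valued systems describing second moments are studied in [7,8], and converse theorems for deterministic impulsive systems on Banach spaces are proved in [9]. Moment equations, however, no longer close when the impulse times react to the noise, as they do under event-triggering or state-dependent scheduling. Example 10 below gives a planar system that passes the ranged dwell-time test of [4] and is destabilized by a threshold rule respecting the same dwell-time bounds.

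We extend the constant dwell-time equivalence of [4] in three directions.

- **Stability (Theorem 7).** We give a necessary and sufficient convex condition under constant, ranged and minimum dwell-time, for arbitrary stopping times. Its first order is the condition of [4] in the constant and minimum dwell-time cases. Deterministic sequences are characterized as a by-product.
- **Stabilization (Theorem 12).** The condition remains convex and exact in the presence of inputs. It is feasible at some order whenever any causal full-information controller achieves a finite worst-case quadratic cost. No ellipticity or controllability assumption is made, and the noise may depend on the inputs.
- **Degree.** The order $\lceil150a(n+1)M\rceil$ always suffices, where $n$ is the state dimension, $a$ bounds the system matrices and $M$ bounds the worst-case cost. Example 11 shows that the linear dependence on $M$ cannot be improved. This bound does not cover the degrees in the clock or those of the auxiliary polynomials.

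The proofs draw on several earlier ideas. Conjugate Lyapunov functions for linear differential inclusions are studied in [10], and support functions are used in [11] to convexify controlled invariance for deterministic hybrid systems. Our smoothing step adapts Krylov's method of shaking the coefficients [12] and uses polynomial kernels on the sphere as in [13]. The passage from asymptotic to exponential stability is an eigenvector argument of Krein–Rutman type. What is new here, to our knowledge, is the exact convex characterization for controlled diffusions with adapted impulses, and its sharp degree bound.

**Outline:** Section 2 introduces the model and the conditions. Stability is treated in Section 3, stabilization in Section 4 and sampled-data systems in Section 5.

**Notations:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $\mathbb S^n$ the space of symmetric matrices. A pair $(x,u)$ is a stacked column vector, and $\star$ denotes a block implied by symmetry. Inequalities between functions are pointwise.

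## 2. Preliminaries

### 2.1 The system

We consider the system

$$
\begin{aligned}
dx&=\bar A\,(x,u_c)\,dt+\sum_{l=1}^r\bar E_l\,(x,u_c)\,dW_l,\qquad t\ne t_k,\\
x(t_k^+)&=\bar J(\nu_k)\,(x(t_k),u_d(k)),\qquad k\ge1,\qquad x(0)=x_0\in\mathbb R^n,
\end{aligned}\tag{1}
$$

where $\bar A=[A\ \ B_c]$, $\bar E_l=[E_l\ \ F_l]$, and $\bar J(\nu)=[J(\nu)\ \ B_d(\nu)]$ is linear in $\nu$. The $\nu_k$ are independent copies of a random vector $\nu$ with a given law, first entry $1$ and $\mathbb E|\nu|^2<\infty$. We take $r\ge1$, but any matrix may vanish and either input may be absent. The model of [4] is the case of two Wiener processes and two random entries in $\nu$.

Trajectories are left-continuous. We set $t_0=0$, $x(t_0^+)=x_0$ and $T_k=t_{k+1}-t_k$, and write $\zeta=(x,u)$ for a state-input pair. Fix $a\ge1$ such that

$$
\|\bar A\|\le a,\qquad \sum_l\|\bar E_l\|^2\le a,\qquad \mathbb E\|\bar J(\nu)\|^2\le a. \tag{2}
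$$

Along the flow, the drift of $|x|^2$ lies between $-2a|\zeta|^2$ and $3a|\zeta|^2$. Hence, for every stopping time $\theta$,

$$
\mathbb E|x(\theta)|^2\le |x(0)|^2+3a\,\mathbb E\int_0^\theta|\zeta|^2dt. \tag{3}
$$

Here and below, terms attached to an infinite time are taken to be zero.

By the strong Markov property, the Wiener process may be restarted at each impulse. We therefore work on the product space of independent elements $W^0,\nu_1,W^1,\nu_2,\dots$, where $W^k$ drives the flow as a function of the clock $\tau=t-t_k$. Let $\mathcal G_k=\sigma(W^0,\nu_1,\dots,W^{k-1},\nu_k)$, and let $\mathcal F_{k,\tau}$ be the completion of $\mathcal G_k\vee\sigma(W^k(s):s\le\tau)$. Conditioning on the past amounts to freezing the corresponding coordinates.

Fix $0<T_{min}<\infty$ and $T_{min}\le T_{max}\le\infty$. The cases $T_{max}=T_{min}$, $T_{max}<\infty$ and $T_{max}=\infty$ are those of constant, ranged and minimum dwell-time. We put $T=T_{max}$ if $T_{max}<\infty$, and $T=T_{min}$ otherwise. In the latter case, every clock-dependent function is held constant for $\tau\ge T$.

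**Definition 1.** An impulse sequence is *admissible* if each $T_k$ is an $(\mathcal F_{k,\tau})_\tau$-stopping time with values in $[T_{min},T_{max}]$. The value $\infty$ means that no further impulse occurs.

A *causal controller* for $x_0$ consists of $(\mathcal F_{k,\tau})_\tau$-progressively measurable processes $u_c^k,u_d^k$, which may also depend measurably on $T_0,\dots,T_{k-1}$, with $u_c^k$ locally square-integrable. It applies $u_c(t_k+\tau)=u^k_c(\tau)$ and $u_d(k+1)=u_d^k(T_k)$.

Thus the controller knows the past but not the next impulse time. The associated *cost* is

$$
\mathbb E\Big[\int_0^\infty(|x|^2+|u_c|^2)\,dt+\sum_{k\ge1}\big(|x(t_k)|^2+|u_d(k)|^2\big)\Big]. \tag{4}
$$

**Definition 2.** A system without inputs, or in closed loop, is *uniformly mean-square exponentially stable* if there exist $C,\alpha>0$ such that $\mathbb E|x(t)|^2\le Ce^{-\alpha t}|x_0|^2$ for all $t$, all $x_0$ and all admissible sequences.

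System (1) is *stabilizable* if, for each $x_0$, some causal controller keeps (4) bounded over all admissible sequences.

A number $M$ is a *cost bound* if, for each $x_0$, some causal controller keeps (4) below $M|x_0|^2$ over all admissible sequences, with the first constraint relaxed to $T_0\in[0,T_{max}]$.

Taking $T_0=0$ shows that every cost bound satisfies $M\ge1$.

**Lemma 3.** *A stabilizable system has a finite cost bound.*

*Proof.* Linear combinations of the controllers for the basis vectors give a cost at most $M_0|x_0|^2$ for admissible sequences, for some $M_0$. In the relaxed problem, use this controller's continuous input up to $t_1$, set $u_d(1)=0$, and restart the controller from $x(t_1^+)$. The first flow costs at most $M_0|x_0|^2$, by comparison with $T_0=T_{max}$. By (3), the remaining cost is at most $(1+aM_0)(1+3aM_0)|x_0|^2$. ◇

### 2.2 Lyapunov functions and their polars

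Let $\mathcal C$ be the cone of nonnegative convex functions on $\mathbb R^n$ satisfying $V(\lambda x)=\lambda^2V(x)$ for all real $\lambda$. These are the squares of seminorms. We equip $\mathcal C$ with the supremum norm on the unit sphere. Its bounded subsets are equi-Lipschitz there, hence relatively compact.

The *polar* of a positive definite $V\in\mathcal C$ is

$$
V^\circ(y)=\sup_x\{2x^Ty-V(x)\}=\max_{|v|=1}\frac{(v^Ty)^2}{V(v)}. \tag{5}
$$

Polarity is an order-reversing involution, and $(cV)^\circ=V^\circ/c$. Suppose that $H(\tau,\cdot)\in\mathcal C$ is smooth for $y\neq0$, with $\tilde S:=\frac12\nabla_y^2H\succ0$, and let $V(\tau,\cdot)=H(\tau,\cdot)^\circ$. Then $y\mapsto x=\tilde S(\tau,y)y$ is a diffeomorphism of $\mathbb R^n\setminus\{0\}$. At corresponding points, the usual Legendre identities read

$$
V=H,\qquad \nabla_xV=2y,\qquad \tfrac12\nabla_x^2V=\tilde S^{-1},\qquad \partial_\tau V=-\partial_\tau H. \tag{6}
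$$

The generator of the flow is

$$
\mathcal L^uV(x)=\nabla V(x)^T\bar A\zeta+\tfrac12\sum_l(\bar E_l\zeta)^T\nabla^2V(x)\bar E_l\zeta .
$$

Itô's formula holds for a 2-homogeneous function that is smooth away from the origin, with the convention $\nabla^2V(0)=0$. Indeed, cutting the function off near the origin leaves its Hessian uniformly bounded, so dominated convergence applies.

By a *state feedback* we mean continuous maps $K_c(\tau,x)$ and $K_d(\theta,x)$ that are positively homogeneous of degree one and uniformly Lipschitz in $x$.

**Lemma 4.** *Let $V$ be 2-homogeneous in $x$, and positive and smooth on $[0,T]\times(\mathbb R^n\setminus\{0\})$. Suppose that a state feedback satisfies*

$$
\partial_\tau V(\tau,x)+\mathcal L^{K_c(\tau,x)}V(\tau,x)<0, \tag{7}
$$

$$
\mathbb E\,V\big(0,\bar J(\nu)(x,K_d(\theta,x))\big)<V(\theta,x), \tag{8}
$$

$$
\mathcal L^{K_c(T,x)}V(T,x)<0\qquad\text{if }T_{max}=\infty, \tag{9}
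$$

*for all $x\ne0$, $\tau\in[0,T]$ and $\theta\in[T_{min},T]$. Then the closed loop is uniformly mean-square exponentially stable.*

*Proof.* By compactness, the left-hand sides of (7) and (9) are at most $-\alpha V$ for some $\alpha>0$. Given $\mathcal G_k$, the process $e^{\alpha\tau}V(\tau,x(t_k+\tau))$ is therefore a nonnegative supermartingale along the flow. On $\{t_k<t\}$, stop it at $T_k\wedge(t-t_k)$, and use (8) if an impulse occurs before $t$. Chaining over the finitely many $k$ with $kT_{min}<t$ shows that the expected value of $V$ at time $t$ is at most $e^{-\alpha t}V(0,x_0)$. ◇

### 2.3 The convex conditions

Let $\mathcal H_d$ be the finite-dimensional space of functions $q(y)/|y|^{2d-2}$, where $q$ is a form of degree $2d$. Write $\bar E$ for the block column formed by the $\bar E_l$.

**Definition 5.** A *certificate of order $d$* consists of a polynomial $H(\tau,y)$ in $\tau$ with coefficients in $\mathcal H_d$, and polynomials $U_c(\tau,y)$, $U_d(\theta,y)$, $\Gamma(\theta,y,\omega)$, satisfying the following conditions. With

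$$
\tilde S=\tfrac12\nabla^2_yH,\qquad Z_c=(\tilde S(\tau,y)y,\,U_c),\qquad Z_d=(\tilde S(\theta,y)y,\,U_d),
$$

the inequalities

$$
\begin{bmatrix}-\partial_\tau H(\tau,y)+2y^T\bar AZ_c&\star\\ \bar EZ_c&-I_r\otimes\tilde S(\tau,y)\end{bmatrix}\prec0, \tag{10}
$$

$$
\begin{bmatrix}\Gamma(\theta,y,\omega)&\star\\ v^T\bar J(\omega)Z_d&H(0,v)\end{bmatrix}\succ0,\qquad
\mathbb E\big[|\nu|^2\,\Gamma(\theta,y,\nu/|\nu|)\big]<H(\theta,y) \tag{11}
$$

hold for all $\tau\in[0,T]$, $\theta\in[T_{min},T]$ and all unit vectors $y,v,\omega$. If $T_{max}=\infty$, (10) must also hold at $\tau=T$ with the term $\partial_\tau H$ deleted.

These inequalities are jointly linear in $(H,U_c,U_d,\Gamma)$. For $d=1$ and $U_c,U_d$ linear in $y$, they express the familiar change of variables $\tilde S=S^{-1}$, $U=K\tilde S$.

**Lemma 6.** *Given a certificate, the hypotheses of Lemma 4 hold with $V=H^\circ$ and*

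$$
K_c(\tau,x)=|y|\,U_c(\tau,y/|y|),\qquad K_d(\tau,x)=|y|\,U_d(\tau,y/|y|),\qquad y=\tfrac12\nabla_xV(\tau,x). \tag{12}
$$

*Proof.* Inequality (10) gives $\tilde S\succ0$, so (6) applies. The maps (12) are positively homogeneous and smooth away from the origin, hence Lipschitz. By a Schur complement and (6), inequality (10) is (7), and its stationary version is (9). By (5), the first inequality in (11) says that $\Gamma>V(0,\bar J(\omega)Z_d)$. The second then gives (8) by homogeneity. ◇

## 3. Mean-square stability of stochastic linear impulsive systems

Throughout this section, system (1) has no inputs, so $U_c$ and $U_d$ are absent.

### 3.1 Constant, ranged and minimum dwell-time

**Theorem 7.** *The following statements are equivalent:*

1. *For every $x_0$ and every admissible sequence, $\mathbb E|x(t)|^2\to0$ as $t\to\infty$.*
2. *The system is uniformly mean-square exponentially stable.*
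3. *There exists a function $V$ as in Lemma 4 satisfying (7)–(9).*
4. *There exists a certificate of some order.*

*Moreover, when these statements hold, the system has a finite cost bound. For any cost bound $M$, a certificate exists at every order $d\ge150\,a(n+1)M$.*

*Proof.* **Proof that 4 ⇒ 3 ⇒ 2 ⇒ 1.** This follows from Lemmas 6 and 4.

**Proof that 1 ⇒ 4.** We show that (4) is bounded over all admissible sequences. Statement 4 and the order bound then follow from Theorem 12, whose proof does not use the present theorem.

There exists $C$ such that the flow satisfies

$$
\mathbb E\Big[\int_0^\theta|x(t)|^2dt+|x(\theta)|^2\Big]\le C|x(0)|^2 \tag{13}
$$

for every stopping time $\theta\le T_{max}$. For $T_{max}<\infty$, this follows from Gronwall's lemma and (3). For $T_{max}=\infty$, the choice $T_0=\infty$ shows that the linear equation for the second moment of the flow is asymptotically stable. It is then exponentially stable, and (3) applies again.

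Let $\Phi$ be the fundamental solution of the flow, and define

$$
\mathsf TY(x)=\sup_\theta\mathbb E\,Y(J(\nu)\Phi(\theta)x),
$$

where $\theta$ ranges over the Wiener stopping times with values in $[T_{min},T_{max}]$. By (13), $\mathsf T$ maps $\mathcal C$ into itself and is monotone, positively homogeneous and Lipschitz.

Consider the values $\lambda\ge0$ for which

$$
Y\ge|\cdot|^2+\lambda\mathsf TY
$$

has a solution $Y\in\mathcal C$. If $Y$ is a solution for $\lambda$, then $2Y$ is a solution for a slightly larger value. These values therefore form an interval $[0,\lambda_*)$.

Suppose that $\lambda_*\le1$. For $\lambda<\lambda_*$, monotone iteration from zero gives $Y_\lambda=|\cdot|^2+\lambda\mathsf TY_\lambda$. The $Y_\lambda$ are unbounded as $\lambda\uparrow\lambda_*$, since a limit point would be a solution at $\lambda_*$. A limit point of $Y_\lambda/\|Y_\lambda\|$ is thus a function $Y\in\mathcal C$ with

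$$
\|Y\|=1,\qquad Y=\lambda_*\mathsf TY\le\mathsf TY.
$$

Since $\mathcal C$ is separable, a countable list of stopping times gives the supremum $\mathsf TY(x)$ for all $x$ simultaneously. Let $T_k$ be the first one on the list, applied to $W^k$, that achieves at least $(1-2^{-k-1})Y(x)$ at $x=x(t_k^+)$. This sequence is admissible. With $\pi_k=\prod_{i<k}(1-2^{-i-1})\ge\frac14$, the process $Y(x(t_k^+))/\pi_k$ is a $(\mathcal G_k)$-submartingale.

For $t>0$, the index $k_t=\min\{k:t_k\ge t\}$ is a bounded stopping time. Optional stopping, followed by (13) applied conditionally from time $t$ to the next impulse, gives

$$
Y(x_0)\le4\,\mathbb E\,Y(x(t_{k_t}^+))\le4aC\,\mathbb E|x(t)|^2.
$$

This contradicts statement 1 when $Y(x_0)>0$.

Hence $\lambda_*>1$, and some $Y\in\mathcal C$ satisfies $Y\ge|\cdot|^2+\mathsf TY$. Telescoping gives $\sum_{k\ge0}\mathbb E|x(t_k^+)|^2\le Y(x_0)$ for every admissible sequence. By (13), the cost is at most $CY(x_0)$. ◇

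At order $d=1$, one has $V=x^TS(\tau)x$. Under constant or minimum dwell-time, (7)–(9) are then the clock-dependent conditions of [4, Sections 3.1 and 3.3], with the flow inequality made strict by a factor $e^{-\varepsilon\tau}$. In particular, the minimum dwell-time test of [4] remains valid for stopping times. The ranged dwell-time test of [4] runs the clock in the opposite direction, and it does not remain valid (Example 10).

### 3.2 Deterministic impulse times

**Corollary 8.** *System (1) is mean-square asymptotically stable for every deterministic admissible sequence if and only if the noise-free system on $\mathbb S^n$*

$$
\dot X=AX+XA^T+\sum_lE_lXE_l^T,\qquad X(t_k^+)=\mathbb E[J(\nu)X(t_k)J(\nu)^T]
$$

*has a certificate of some order.*

*Proof.* For deterministic times, $\mathbb E[xx^T]$ solves this system, and the matrices $x_0x_0^T$ span $\mathbb S^n$. The stated stability property is therefore equivalent to $X(t)\to0$ for all initial values and all deterministic admissible sequences. For a noise-free system, the supremum defining $\mathsf T$ may be restricted to deterministic $\theta$. The proof of 1 ⇒ 4 then uses only deterministic sequences, so Theorem 7 applies. ◇

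### 3.3 Computational aspects

On the unit sphere, the entries of $\tilde S$ are polynomials that depend linearly on the coefficients of $H$. The expectation in (11) is linear in the coefficients of $\Gamma$. It involves only the finite numbers $\mathbb E[|\nu|^{2-|\beta|}\nu^\beta]$, where $\beta$ is a multi-index. All conditions are thus strict polynomial matrix inequalities on products of intervals and spheres.

Scherer and Hol [14] proved the following. If a symmetric polynomial matrix is positive definite on $\{g_1\ge0,\dots,g_s\ge0\}$, and the quadratic module of the $g_i$ is Archimedean, then the matrix equals $\Sigma_0+\sum_ig_i\Sigma_i$ with sum of squares matrices $\Sigma_i$. This applies here, with constraints such as $\tau(T-\tau)\ge0$ and $\pm(1-|y|^2)\ge0$.

After normalizing the strict margin by scaling, a certificate therefore exists if and only if one member of an increasing sequence of finite semidefinite programs is feasible. This holds with or without inputs. Infeasibility of a single program is inconclusive.

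### 3.4 Application to switched systems

Consider $dx=A_\sigma x\,dt+\sum_lE_{\sigma,l}x\,dW_l$ with finitely many modes, and at least two. At each time $t_k$ of an admissible sequence, the mode changes to a different, $\mathcal G_k$-measurable value.

**Corollary 9.** *This system is mean-square asymptotically stable for all such signals and all initial modes if and only if there exist $d$ and functions $H_\sigma$, polynomial in $\tau$ with coefficients in $\mathcal H_d$, such that:*

- *each $H_\sigma$ satisfies (10) for mode $\sigma$, together with its stationary version if $T_{max}=\infty$;*
- *$H_\sigma(\theta,y)<H_{\sigma'}(0,y)$ for all $\sigma'\ne\sigma$, $\theta\in[T_{min},T]$ and $|y|=1$.*

*Proof.* By polarity, the second condition is (8) for the transition from $\sigma$ to $\sigma'$, so the argument of Lemma 4 gives sufficiency.

For necessity, index all functions by the mode. In the proof of Theorem 7, use

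$$
(\mathsf TY)_\sigma(x)=\sup_\theta\mathbb E\max_{\sigma'\ne\sigma}Y_{\sigma'}(\Phi_\sigma(\theta)x).
$$

In Lemma 13 below, allow one jump move for each $\sigma'\neq\sigma$. The remaining steps of Section 4 treat each flow inequality and each jump inequality separately. They apply with the same $G$, $w$ and $N$ for all modes. ◇

### 3.5 Examples

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

**Example 10 (stopping times matter).** Take $[T_{min},T_{max}]=[1,2]$, $\beta>0$ and

$$
A=\operatorname{diag}(0,-\beta),\qquad E_1=\sqrt{2\beta}\,e_2e_1^T,\qquad J=\tfrac12e_1e_2^T .
$$

Then $\Phi(\tau)e_1=(1,Z(\tau))$, where $Z$ is an Ornstein–Uhlenbeck process with $\mathbb EZ^2\le1$. Hence

$$
\mathbb E[J^T\Phi(\theta)^T\Phi(\theta)J]\preceq\tfrac12I,
$$

and the ranged dwell-time test of [4, Section 3.2] holds with $P=I$ for every $\beta$.

Now trigger an impulse at the first clock value in $[1,2]$ at which $|x_2|\ge4|x_1|$, and at clock value $2$ if there is none. Over a step of length $1/\beta$, the conditional law of $Z$ is Gaussian with variance $1-e^{-2}$. Each step therefore has a conditional probability, bounded below independently of $\beta$, of ending in $\{|Z|\ge4\}$.

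For large $\beta$, the threshold is reached with probability at least $\frac12$. Starting from $x_0=e_1$, we obtain $\mathbb E|x(t_{k+1}^+)|^2\ge2\,\mathbb E|x(t_k^+)|^2$. The cost is infinite, so statement 1 of Theorem 7 fails. This does not contradict [4], where the impulse times are deterministic.

**Example 11 (the order bound is sharp in $M$).** Take $T_{min}=\ln2$, any $T_{max}\in[2\ln2,\infty]$, $A=\operatorname{diag}(-1,-2)$ and no diffusion. The jump is

$$
x^+=\gamma(2x_1+4x_2)\,e_i,\qquad \gamma^2=1-\varepsilon\in(0,1),
$$

with $i$ uniform on $\{1,2\}$. This is of the form (1), with $\nu=(1,\pm1)$ and $a=20$.

A flow of duration $\theta$ followed by a jump maps $x$ to $\gamma(sx_1+s^2x_2)e_i$, where $s=2e^{-\theta}$, and $s\le1$ when $\theta\ge T_{min}$. After the first impulse, $|x(t_k^+)|^2$ thus contracts by at least $\gamma^2$ at each step. Each interval costs at most $\frac32|x(t_k^+)|^2$, so $M=30/\varepsilon$ is a cost bound. We claim that, for all small $\varepsilon$, every certificate has order

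$$
d\ge\frac1{500\,\varepsilon}=\frac{M}{15000}. \tag{14}
$$

Scale the certificate so that $V(0,e_1)+V(0,e_2)=2$. Inequalities (7)–(9) give

$$
V(0,x)\ge\gamma^2(sx_1+s^2x_2)^2\qquad\text{for }s\in\{1,\tfrac12\}.
$$

In particular $V(0,e_i)\ge\gamma^2$, and so $V(0,e_i)\le1+\varepsilon$. By (5), the norm $p=H(0,\cdot)^{1/2}$ satisfies

$$
p(1,1)\le\gamma^{-1},\qquad p(\tfrac12,\tfrac14)\le\gamma^{-1},\qquad p(y)^2\ge\frac{\max(y_1^2,y_2^2)}{1+\varepsilon}.
$$

Since $(-1,1)=3(1,1)-8(\frac12,\frac14)$, we also have $p(-1,1)\le11/\gamma$.

Put $y(\phi)=\cos\phi\,(1,1)+\sin\phi\,(-1,1)$ and $f(\phi)=p(y(\phi))^2$. Then $f$ is a trigonometric polynomial of degree at most $2d$, and

$$
|f'|\le2\,p(y)\,p(y')\le244/\gamma^2.
$$

Bernstein's inequality gives $|f''|\le488d/\gamma^2$. On the other hand,

$$
f(2\varepsilon)+f(-2\varepsilon)-2f(0)\ge\frac{2(1+\sin4\varepsilon)}{1+\varepsilon}-\frac2{1-\varepsilon}=4\varepsilon+O(\varepsilon^2).
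$$

The left-hand side is at most $4\varepsilon^2\max|f''|$, which proves (14).

In particular, no fixed order is exact, even in the plane. For small $\varepsilon$, the minimum dwell-time test of [4] fails on this stable system.

## 4. Mean-square stabilization of stochastic linear impulsive systems

### 4.1 Stabilization under constant, ranged and minimum dwell-time

**Theorem 12.** *The following statements are equivalent:*

1. *System (1) is stabilizable by causal controllers, in the sense of Definition 2.*
2. *There exists a certificate of some order.*
3. *Some state feedback makes the closed loop uniformly mean-square exponentially stable.*

*Moreover, every certificate yields such a feedback through (12). For any cost bound $M$, a certificate exists at every order $d\ge150\,a(n+1)M$.*

The substantial implication is 1 ⇒ 2. We construct convex value functions on a time grid, smooth their polars into $\mathcal H_d$, and then interpolate in the clock. The smoothing estimates do not depend on the grid.

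### 4.2 Auxiliary results

Fix a cost bound $M$. For an integer $N\ge1$, set $h=T_{min}/N$ and $\bar N=\lfloor T_{max}/h\rfloor$, which may be infinite. Define

$$
\mathsf FV(x)=\inf_{u(\cdot)}\mathbb E\Big[\int_0^h|\zeta|^2dt+V(x(h))\Big],\qquad
\mathsf JV(x)=\min_u\big\{|\zeta|^2+\mathbb EV(\bar J(\nu)\zeta)\big\}.
$$

In the first expression, the flow starts at $x$, and $u(\cdot)$ is progressively measurable and square-integrable. Both operators are monotone. They preserve $\mathcal C$ because the minimized expressions are jointly convex and 2-homogeneous. They are also continuous, since (2) and (3) give

$$
\mathsf F(V+\varepsilon|\cdot|^2)\le(1+3a\varepsilon)\mathsf FV+\varepsilon|\cdot|^2,\qquad \mathsf J(V+\varepsilon|\cdot|^2)\le(1+a\varepsilon)\mathsf JV.
$$

**Lemma 13.** *There exist $V_j\in\mathcal C$, for integers $0\le j\le\bar N$, such that*

$$
\frac{|\cdot|^2}{2a}\le V_j\le M|\cdot|^2,\qquad V_j\ge\mathsf FV_{j+1}\ \ (j<\bar N),\qquad V_j\ge\mathsf JV_0\ \ (j\ge N).
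$$

*If $\bar N=\infty$, then $V_j=V_N$ for all $j\ge N$.*

*Proof.* Set $V_j^0=0$. Let $V_j^{s+1}$ be the maximum of the available terms among

- $\mathsf FV_{j+1}^s$, the flow move, available if $j<\bar N$;
- $\mathsf JV_0^s$, the jump move, available if $j\ge N$.

These functions belong to $\mathcal C$ and increase with $s$. If $\bar N=\infty$, they do not depend on $j\ge N$.

Given $x_0$, take a controller achieving the cost bound. Generate impulses using a counter initialized at $j$. A flow move waits for a time $h$ and increments the counter. A jump move triggers an impulse and resets the counter to zero. For $s$ moves, choose the move attaining the maximum at the current state, counter and remaining horizon. Then continue in any way that respects the available moves.

These choices are Borel functions of the past. They give $T_0\le T_{max}$ and $T_k\in[T_{min},T_{max}]$ for $k\ge1$. Conditioning successively at each move shows that the expected cost of the first $s$ moves is at least $V_j^s(x_0)$. Thus $V_j^s\le M|\cdot|^2$.

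The functions $V_j^s$ therefore converge in $\mathcal C$ as $s\to\infty$, and the limits satisfy the two dynamic programming inequalities. Finally, $V_j\ge|\cdot|^2$ for $j\ge N$. The lower bound on the drift of $|x|^2$ gives $\mathsf F(|\cdot|^2/2a)\ge|\cdot|^2/2a$. Backward induction yields the lower bound for $j<N$. ◇

**Lemma 14.** *For every $d\ge1$, there exists a random $n\times n$ matrix $G$ with*

$$
\|G\|\le1,\qquad \mathbb E\|G-I\|^2\le\eta^2,\qquad \eta:=(n+1)/d,
$$

*such that $y\mapsto\mathbb E\,H(G^Ty)$ belongs to $\mathcal H_d$ for every $H\in\mathcal C$.*

*Proof.* Let $m\in\{n,n+1\}$ be even, and let $\mu$ be the law of one coordinate of a uniform unit vector in $\mathbb R^m$. The orthogonal polynomial $P$ of degree $d+1$ for $\mu$ has simple zeros $s_i\in(-1,1)$. It satisfies the Gegenbauer equation

$$
(1-s^2)P''-(m-1)sP'+\Lambda P=0,\qquad \Lambda=(d+1)(d+m-1).
$$

Let $s_*$ be its largest zero. Evaluating the equation and its derivative at $s=1$ gives

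$$
\frac1{1-s_*}\ge\frac{\sum_i(1-s_i)^{-2}}{\sum_i(1-s_i)^{-1}}
=\frac{P'(1)}{P(1)}-\frac{P''(1)}{P'(1)}
=\frac\Lambda{m-1}-\frac{\Lambda-m+1}{m+1}\ge\frac{2\Lambda}{m^2-1}.
$$

Thus $2(1-s_*)\le\eta^2$.

Let $\chi$ have a density $\kappa$ with respect to $\mu$ proportional to $(P(s)/(s-s_*))^2$. Orthogonality gives $\mathbb E\chi=s_*$. Independently, let $\Omega$ be a fixed skew-symmetric orthogonal $m\times m$ matrix conjugated by a Haar orthogonal matrix. Then

$$
G_0=\chi I+\sqrt{1-\chi^2}\,\Omega
$$

is orthogonal, and $\|G_0-I\|^2=2(1-\chi)$.

For a unit vector $y$, the vector $\Omega^Ty$ is uniform on the unit sphere of $y^\perp$. Hence $G_0^Ty$ has density $y'\mapsto\kappa(y^Ty')$ with respect to the uniform measure. Averaging an even function against this density gives an even polynomial in $y$ of degree at most $2d$. On the sphere, this polynomial agrees with a form of degree $2d$.

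Take $G$ to be the leading $n\times n$ block of $G_0$. If $m=n+1$, extend $H$ independently of the last coordinate and restrict the result to $\mathbb R^n$. ◇

From now on, fix $d\ge150a(n+1)M$ and $w=500aM^2$. Then $\eta\le1/150$ and $aw\eta^2\le1/40$. Define

$$
H_j(y)=\mathbb E\,V_j^\circ(G^Ty)+|y|^2/w,\qquad \hat V_j=H_j^\circ .
$$

Since $|\cdot|^2/M\le V_j^\circ\le2a|\cdot|^2$ and $|\mathbb EG^Ty|\ge(1-\eta)|y|$, we have

$$
H_j\in\mathcal H_d,\qquad \tfrac12\nabla^2H_j\succeq I/w,\qquad \frac{|\cdot|^2}{2M}\le H_j\le3a|\cdot|^2. \tag{15}
$$

**Lemma 15.** *If $e^{7ah}\le2$, then for all $x$,*

$$
\inf_{u(\cdot)}\mathbb E\Big[\hat V_{j+1}(x(h))+\tfrac14\int_0^h|\zeta|^2dt\Big]\le\hat V_j(x)+\tfrac h8|x|^2\qquad(j<\bar N), \tag{16}
$$

$$
R(x):=\min_u\big\{\mathbb E\,\hat V_0(\bar J(\nu)\zeta)+\tfrac14|\zeta|^2\big\}\le\hat V_j(x)\qquad(j\ge N). \tag{17}
$$

*Proof.* Approximate $G$ by its conditional expectations on finer and finer finite partitions. The two norm bounds of Lemma 14 are preserved. The resulting $H_j$, and hence their polars, converge up to factors tending uniformly to one. The argument below does not use membership in $\mathcal H_d$, so we may assume that $G$ takes finitely many values $G_i$, with probabilities $\lambda_i$.

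Computing the polar of the right-hand side shows that

$$
\hat V_j(x)=\min\Big\{\sum_i\lambda_iV_j(z_i)+w|\xi|^2\ :\ x=\sum_i\lambda_iG_iz_i+\xi\Big\}. \tag{18}
$$

Fix a minimizing decomposition. Varying only $\xi$ shows that every subgradient of $\hat V_j$ at $x$ equals $2w\xi$. By (15), $\hat V_j^{1/2}$ is $\sqrt{2M}$-Lipschitz. Therefore

$$
|\xi|\le2M|x|/w. \tag{19}
$$

Given inputs $u_i$, write

$$
\zeta_i=(z_i,u_i),\qquad u=\sum_i\lambda_iu_i,\qquad \rho^2=\sum_i\lambda_i|\zeta_i|^2.
$$

Since $\|G_i\|\le1$, every decomposition as in (18) satisfies

$$
\tfrac14|\zeta|^2\le\tfrac12\rho^2+|\xi|^2. \tag{20}
$$

**Proof of (16).** Choose $u_i(\cdot)$ within $\varepsilon$ of optimal for $\mathsf FV_{j+1}(z_i)$. Run the flows $z_i(t)$ with inputs $u_i$, and the flow $x(t)$ with input $u$, all with the same Wiener process. The residual $\xi(t)=x(t)-\sum_i\lambda_iG_iz_i(t)$ satisfies

$$
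d\xi=(A\xi+\delta_0)\,dt+\sum_l(E_l\xi+\delta_l)\,dW_l,\qquad
\delta_0=\sum_i\lambda_i\big[A(G_i-I)z_i-(G_i-I)\bar A\zeta_i\big].
$$

The term $\delta_l$ is obtained from $\delta_0$ by replacing $A,\bar A$ with $E_l,\bar E_l$. By Cauchy–Schwarz,

$$
|\delta_0|\le2a\eta\rho,\qquad \sum_{l\ge1}|\delta_l|^2\le4a\eta^2\rho^2.
$$

Itô's formula then gives

$$
\tfrac d{dt}\mathbb E|\xi|^2\le7a\,\mathbb E|\xi|^2+\mathbb E\big[10a\eta^2\rho^2-a|\xi|^2\big].
$$

Using $e^{7ah}\le2$, $20aw\eta^2\le\frac12$ and $aw\ge1$, we obtain

$$
w\,\mathbb E|\xi(h)|^2\le(1+14ah)\,w|\xi(0)|^2+\mathbb E\int_0^h\big(\tfrac12\rho^2-|\xi|^2\big)dt.
$$

Lemma 13 and the choice of the $u_i$ give

$$
\sum_i\lambda_i\,\mathbb EV_{j+1}(z_i(h))\le\sum_i\lambda_iV_j(z_i(0))-\mathbb E\int_0^h\rho^2dt+\varepsilon.
$$

Add these two inequalities, and apply (18) at time $h$ together with (20). By (19), the excess term satisfies

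$$
14ahw|\xi(0)|^2\le56aM^2h|x|^2/w\le h|x|^2/8.
$$

Letting $\varepsilon\to0$ proves (16).

**Proof of (17).** Choose $u_i$ optimal for $\mathsf JV_0(z_i)$, and abbreviate $\bar J=\bar J(\nu)$ and $J=J(\nu)$. Then $x^+=\bar J\zeta$ decomposes as $\sum_i\lambda_iG_iz_i^++\xi^+$, where

$$
z_i^+=\bar J\zeta_i+J\xi,\qquad
\xi^+=\sum_i\lambda_i\big[J(G_i-I)z_i-(G_i-I)z_i^+\big].
$$

We have $|\xi^+|\le\|\bar J\|\,\eta\,(2\rho+|\xi|)$, so

$$
w\,\mathbb E|\xi^+|^2\le5aw\eta^2(\rho^2+|\xi|^2)\le\tfrac18(\rho^2+|\xi|^2).
$$

Moreover, $\mathbb EV_0(\bar J\zeta_i)\le V_j(z_i)-|\zeta_i|^2\le M|\zeta_i|^2$. Since $V_0^{1/2}$ is a norm,

$$
\begin{aligned}
\mathbb EV_0(z_i^+)&\le\big(1+\tfrac1{4M}\big)\mathbb EV_0(\bar J\zeta_i)+(1+4M)aM|\xi|^2\\
&\le V_j(z_i)-\tfrac34|\zeta_i|^2+5aM^2|\xi|^2 .
\end{aligned}
$$

It follows from (18) that

$$
\mathbb E\hat V_0(x^+)\le\hat V_j(x)-\tfrac58\rho^2-\big(w-5aM^2-\tfrac18\big)|\xi|^2.
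$$

Together with (20), this proves (17). ◇

We now let $N\to\infty$, keeping $d$ and $w$ fixed. Every $H_j$ belongs to the compact convex set

$$
\mathcal K=\big\{H\in\mathcal H_d:\ \tfrac12\nabla^2H\succeq I/(2w),\ \ H\le3a|\cdot|^2\big\},
$$

which does not depend on $N$. For $H\in\mathcal K$ and $|y|=1$, put $\zeta=(\tilde Sy,u)$ and

$$
\mathcal Q(H)(y)=\min_u\Big\{2y^T\bar A\zeta+\sum_l(\bar E_l\zeta)^T\tilde S^{-1}\bar E_l\zeta+\tfrac18|\tilde Sy|^2+\tfrac14|u|^2\Big\}. \tag{21}
$$

This function is continuous in $(H,y)$. It is convex in $H$, because the expression in braces is jointly convex in $(\tilde S,u)$.

**Lemma 16.** *As $N\to\infty$, uniformly in $j<\bar N$ and $|y|=1$,*

$$
(H_{j+1}-H_j)/h\ge\mathcal Q(H_{j+1})-o(1). \tag{22}
$$

*Proof.* Write $V=\hat V_{j+1}$ and

$$
\varphi(x)=\min_u\{\mathcal L^uV(x)+\tfrac14|\zeta|^2\}-\tfrac18|x|^2.
$$

By (6), $\varphi(\tilde Sy)=\mathcal Q(H_{j+1})(y)$. All constants below are uniform over $\mathcal K$. Compactness gives $2cI\preceq\nabla^2V\preceq CI$ away from the origin, with $c>0$. It also shows that the 2-homogeneous functions $\varphi$ are bounded and equicontinuous on the sphere. Consequently, for each $\varepsilon>0$,

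$$
|\varphi(x')-\varphi(x)|\le\varepsilon|x|^2+C_\varepsilon|x'-x|^2\qquad\text{for all }x,x'. \tag{23}
$$

Let $|x|=1$, and take an input within $h^2$ of the infimum in (16). Itô's formula and comparison with the zero input give

$$
\mathbb E\int_0^h\big(\mathcal L^uV+\tfrac14|\zeta|^2\big)dt\le Ch.
$$

The integrand is at least $\frac18|u|^2-C|x(t)|^2$. Gronwall's lemma gives $\mathbb E|x(t)|^2\le C(1+\mathbb E\int_0^h|u|^2dt)$. Hence $\mathbb E\int_0^h|u|^2dt=O(h)$, and therefore $\sup_{t\le h}\mathbb E|x(t)-x|^2=O(h)$.

The same integrand is at least $\varphi(x(t))+\frac18|x(t)|^2$. Combining (16) and (23), and extending by homogeneity, yields

$$
\hat V_j\ge V+h\varphi-o(h)|\cdot|^2. \tag{24}
$$

Finally, let $|y|=1$ and $x_*=\tilde Sy$. Strong convexity gives

$$
2x^Ty-V(x)\le H_{j+1}(y)-c|x-x_*|^2.
$$

Insert (24) into the definition of $H_j(y)$ and apply (23) around $x_*$. For small $h$, the terms in $|x-x_*|^2$ are absorbed. Thus $H_j(y)\le H_{j+1}(y)-h\varphi(x_*)+o(h)$, which is (22). ◇

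### 4.3 Proof of Theorem 12

**Proof that 2 ⇒ 3.** This is Lemma 6 followed by Lemma 4.

**Proof that 3 ⇒ 1.** The inputs are bounded by a constant times $|x|$, so the integral in (4) is uniformly bounded. Apply Itô's formula to $\min(\tau/T_{min},1)\,|x|^2$ on each flow interval. This gives

$$
\sum_{k\ge1}\mathbb E|x(t_k)|^2\le(3a+1/T_{min})\,\mathbb E\int_0^\infty(|x|^2+|u_c|^2)\,dt,
$$

so the sum in (4) is uniformly bounded as well.

**Proof that 1 ⇒ 2, with the order bound.** By Lemma 3, a cost bound exists, so the construction of Section 4.2 applies.

*Interpolation in the clock.* Let $C_0$ bound $|\mathcal Q|$, and let $p=\lceil\sqrt N\rceil$. For $1\le i\le p$, define

$$
H_{-i}=H_0-iC_0h|\cdot|^2.
$$

Since $ph\to0$, these functions belong to $\mathcal K$ for large $N$. Inequality (22) also holds for these negative indices.

Put $L=\bar N$ if $T_{max}<\infty$, and $L=N+p$ otherwise. Set $h'=T/L$, so that $h'/h\to1$. Let $H(\tau)$ be the piecewise-linear function with nodes

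$$
H(jh')=\bar H_j:=\frac1p\sum_{i=0}^{p-1}H_{j-i},\qquad 0\le j\le L.
$$

It takes values in $\mathcal K$. By convexity of $\mathcal Q$, the $\bar H_j$ satisfy (22). They also satisfy $\bar H_{j+1}-\bar H_j=O(1/p)$. Uniform continuity of $\mathcal Q$ therefore gives, away from the nodes,

$$
\partial_\tau H\ge\mathcal Q(H(\tau))-o(1). \tag{25}
$$

If $T_{max}=\infty$, then $H(T)=H_N=H_{N+1}$, and (22) gives

$$
\mathcal Q(H(T))\le o(1). \tag{26}
$$

*The jump inequality.* By (17), $H_j\le R^\circ$ for $j\ge N$. By (22), for $j<N$,

$$
H_j\le H_N+(N-j)h(C_0+1)|\cdot|^2.
$$

For $\theta\in[T_{min},T]$, the function $H(\theta)$ is a convex combination of functions $H_j$ with $j\ge N-o(N)$. Since $R^\circ\ge H_N\ge|\cdot|^2/w$, it follows that $H(\theta)\le(1+o(1))R^\circ$.

We also have $H(0)\ge(1-o(1))H_0$. Taking polars, the function $V=H^\circ$, which is at most $2w|\cdot|^2$, satisfies

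$$
\min_u\big\{\mathbb EV(0,\bar J(\nu)\zeta)+\tfrac14|\zeta|^2\big\}\le V(\theta,x)+o(1)|x|^2. \tag{27}
$$

*Polynomial data.* Fix $N$ so large that the errors in (25)–(27) are less than $\delta/2$, where $\delta=1/(64w^2)$. Replace $H(\cdot)$ by its Bernstein polynomial of high degree on $[0,T]$.

This polynomial takes values in $\mathcal K$, has the same endpoint values, and converges uniformly to $H$ as its degree grows. Its derivative at $\tau$ is the average of $\partial_\tau H$ against a probability kernel that concentrates at $\tau$, uniformly in $\tau$. Since $\tau\mapsto\mathcal Q(H(\tau))$ is continuous, (25)–(27) hold for the polynomial with errors less than $\delta$.

Let $U_c(\tau,y)$ be the minimizer in (21). Let $U_d(\theta,y)$ be the minimizer in (27) at $x=\tilde S(\theta,y)y$. Both are continuous, by strong convexity in $u$.

Because $\frac18|\tilde Sy|^2\ge1/(32w^2)>\delta$, inequalities (25) and (26) give (10) and its stationary version by a Schur complement. Because $\delta<\frac14$, inequalities (27), (5) and (6) give (11) with

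$$
\Gamma(\theta,y,\omega)=V(0,\bar J(\omega)Z_d)+\varepsilon
$$

for a sufficiently small $\varepsilon>0$.

All these inequalities are strict on compact sets, and $\mathbb E|\nu|^2<\infty$. By the Stone–Weierstrass theorem, $U_c$, $U_d$ and $\Gamma$ can therefore be replaced by polynomials. This gives a certificate of order $d$. ◇

## 5. Application to aperiodic sampled-data systems

A plant with a zero-order hold has the impulsive representation

$$
\begin{aligned}
dx^1&=(A_{sd}x^1+B_{sd}x^2)\,dt+\sum_l(E_{sd,l}x^1+F_{sd,l}x^2)\,dW_l,\qquad dx^2=0,\\
x^1(t_k^+)&=x^1(t_k),\qquad x^2(t_k^+)=u_d(k).
\end{aligned}\tag{28}
$$

This is system (1) with state $x=(x^1,x^2)$ and no continuous input. Here the auxiliary polynomials can all be eliminated.

**Theorem 17.** *Let $T_{max}<\infty$. The following statements are equivalent:*

1. *System (28) is stabilizable by causal controllers.*
2. *For some $d$, there exists $H$, polynomial in $\tau$ with coefficients in $\mathcal H_d$, that satisfies (10) and*
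$$
H(\theta,(y^1,0))<H(0,(y^1,0))\qquad\text{for all }|y^1|=1,\ \theta\in[T_{min},T_{max}]. \tag{29}
$$
3. *Some static, Lipschitz, positively homogeneous law $u_d(k)=K(x^1(t_k))$ makes the closed loop uniformly mean-square exponentially stable.*

*Moreover, one may take $K(x^1)=\arg\min_uV(0,(x^1,u))$ with $V=H^\circ$. The order bound of Theorem 12 applies, with $n$ the dimension of $x$.*

*Proof.* The polar of $m_\tau(x^1):=\min_uV(\tau,(x^1,u))$ is $y^1\mapsto H(\tau,(y^1,0))$. Hence (29) is equivalent to $m_0(x^1)<m_\theta(x^1)$ for all $x^1\ne0$.

If statement 1 holds, Theorem 12 and Lemma 6 give (10) and (8). Inequality (8) implies $m_0(x^1)<V(\theta,(x^1,x^2))$ for every $x^2$, and so (29) holds.

If statement 2 holds, the stated law $K$ is homogeneous. It is smooth for $x^1\ne0$ by the implicit function theorem, and hence Lipschitz. It satisfies (8): for $x^1\neq0$ this follows from (29), and for $x^1=0$ the left-hand side of (8) vanishes. Lemma 4 gives statement 3.

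Finally, 3 ⇒ 1 follows from Theorem 12. ◇

Thus memory, knowledge of the elapsed time and observation of the state between samples do not enlarge the class of systems (28) that can be stabilized against all admissible sampling times.

## 6. Conclusion

For linear impulsive systems with multiplicative noise and dwell-time constrained stopping times, one hierarchy of convex clock-dependent conditions characterizes both mean-square stability and full-information stabilizability. Its required order in the state is at most linear in the worst-case cost, and this dependence is optimal.

We have not bounded the degrees in the clock or those of the auxiliary polynomials and multipliers, so no bound on the total computational cost is claimed. Such bounds, the sharp dependence on the dimension, and output feedback are not addressed here.

## References

[1] J. C. Geromel and P. Colaneri. Stability and stabilization of continuous-time switched linear systems. *SIAM J. Control Optim.*, 45, 2006.

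[2] L. I. Allerhand and U. Shaked. Robust stability and stabilization of linear switched systems with dwell time. *IEEE Trans. Automat. Control*, 56, 2011.

[3] C. Briat. Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints. *Automatica*, 49, 2013.

[4] C. Briat. Stability analysis and stabilization of stochastic linear impulsive, switched and sampled-data systems under dwell-time constraints. arXiv:1603.01751, 2016.

[5] G. Chesi, P. Colaneri, J. C. Geromel, R. Middleton and R. Shorten. A nonconservative LMI condition for stability of switched systems with guaranteed dwell time. *IEEE Trans. Automat. Control*, 57, 2012.

[6] S. Luo and F. Deng. Necessary and sufficient conditions for $2p$th moment stability of several classes of linear stochastic systems. *IEEE Trans. Automat. Control*, doi:10.1109/TAC.2019.2945892.

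[7] C. Briat. Stability analysis and stabilization of linear symmetric matrix-valued continuous, discrete, and impulsive dynamical systems. arXiv:2109.12661, 2021.

[8] C. Briat. Optimal control and dissipativity of linear Hermitian matrix-valued dynamical systems. arXiv:2606.08856, 2026.

[9] C. Briat, F. Ferrante and C. Prieur. Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions. arXiv:2607.17260, 2026.

[10] R. Goebel, A. R. Teel, T. Hu and Z. Lin. Conjugate convex Lyapunov functions for dual linear differential inclusions. *IEEE Trans. Automat. Control*, 51, 2006.

[11] B. Legat and R. M. Jungers. Geometric control of hybrid systems. arXiv:2112.03394, 2021.

[12] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 117, 2000.

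[13] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.*, 190, 2021.

[14] C. W. Scherer and C. W. J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.*, 107, 2006.
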